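# Regrow-Ranker: Near-Optimal Feature Ranking for Random Forests in $2^{\tilde O(mD^2)}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the features of a tree model can be ranked optimally under the insertion and deletion metrics. Li, Yu and Low (2026) trace the failures of Shapley-type rankings to linearity and propose a nonlinear gradient method, which has no guarantee on either metric. We first show that no such guarantee is possible for a single tree: in the worst case, neither a continuous score nor, unless P = NP, a polynomial-time algorithm does appreciably better than a random ranking.

Our main result is that random forests are different. Suppose the trees have depth $D$ and each split is chosen among $m$ randomly drawn features out of $N$. We give a polynomial-time sampler, Regrow-Ranker, that reproduces the expected insertion and deletion curves of any ranking to within $\varepsilon$ at every point, with probability $2^{-\tilde O(mD^2/\varepsilon^2)}$. This bound does not depend on $N$, the data or the splitting criterion. For a forest with $N/\varepsilon^2$ trees, repeating the sampler therefore optimizes insertion, deletion and every trade-off between them to within $O(\varepsilon)$.

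Under the randomized Gap Exponential Time Hypothesis, the exponent $mD^2$ is optimal up to logarithms, already for forests trained by CART. At any fixed depth $D\ge3$, optimizing the two areas to a small constant error takes time $2^{\Theta(m)}$ up to polynomial factors.

## 1 Introduction

Predictions of tree models are usually explained by scoring the features and sorting them. The standard scores are the Shapley value and other probabilistic values, which can be computed quickly (Lundberg et al., 2020; Li et al., 2026). The ranking is then judged by its insertion and deletion curves (Petsiuk et al., 2018).

These scores are not designed for that test. Hama et al. (2023) show that the Shapley ranking is optimal for monotone transformations of additive models, but not in general. Following Bilodeau et al. (2024), Li et al. (2026) prove an impossibility result for all linear scores. They propose TreeGrad-Ranker, which runs gradient ascent on a multilinear extension. Møller et al. (2026) likewise optimize the areas by gradient methods. Neither method is known to come close to the best ranking. For which tree models can one find a nearly optimal ranking, and at what cost?

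Dropping linearity is not enough. We show that

- every continuous score, including TreeGrad-Ranker, is no better than random on some tree that has an almost perfect ranking (Proposition 1);
- beating a random ranking by any constant on such trees is NP-hard (Proposition 2).

What helps is the feature subsampling used to train random forests (Breiman, 2001). Our main contributions are as follows.

- We introduce Regrow-Ranker (Algorithm 1), which takes gradient steps along freshly grown paths. In time $2^{\tilde O(mD^2/\varepsilon^2)}\mathrm{poly}(N)$, its repetitions produce a list of rankings whose curves approximate those of **all** $N!$ rankings (Theorem 1 and Corollary 1). The metric can be chosen afterwards.
- We prove a matching $2^{\Omega(mD^2)}$ conditional lower bound for forests trained by CART on explicit data (Theorem 2). At fixed depth and accuracy, Breiman's choice $m\approx\log_2N$ admits polynomial time, whereas the common default $m=\sqrt N$ costs $2^{\Theta(\sqrt N)}$.
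- The algorithm needs access to the training procedure. We show that this is necessary under a standard average-case assumption (Proposition 3).

The closest algorithms are approximation schemes for dense constraint satisfaction and arrangement problems (Arora et al., 1999; 2002). A forest corresponds to an instance of arity $D$ whose density can be as low as $m^{-D}$. The exponent of Manurangsi and Raghavendra (2017) is inversely proportional to the density. Alev et al. (2019) replace density by a threshold rank, but their exponent carries a factor $2^{O(D)}$. These schemes optimize one objective on an explicitly given instance. Our exponent is nearly linear in $m$ and nearly quadratic in $D$, and the guarantee covers whole curves.

## 2 Background

**Notation.** Write $[N]=\{1,\dots,N\}$, $S^c=[N]\setminus S$, and $\mathbf 1_S$ for the indicator vector of $S$. The explained instance $\mathbf x$ is fixed before training. Leaf values $\varrho$ lie in $[0,1]$. The weight of a child is the fraction of its parent's training data that it receives.

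We use the path-dependent value function, as do Li et al. (2026). Walk down from the root. At a split on a feature in $S$, follow $\mathbf x$; at any other split, choose a child according to the weights. Then $f_{\mathbf x}(S)$ is the expected leaf value. For a forest, we average over its $T$ trees.

### 2.1 Insertion and Deletion Curves

A ranking $\pi$ puts feature $\pi(k)$ at position $k$. Let $\mathcal I$ be the list of the $N$ prefixes $\{1,\dots,k\}$ and the $N$ suffixes $\{k,\dots,N\}$, and write $S_I(\pi)=\{\pi(k):k\in I\}$.

The values $f_{\mathbf x}(S_I(\pi))$ on prefixes form the insertion curve, and those on suffixes form the deletion curve. Their averages are $\mathrm{Ins}(\pi)$, to be maximized, and $\mathrm{Del}(\pi)$, to be minimized. If $S_k$ is the set of the top $k$ features, then

$$\mathrm{Ins}(\pi)-\mathrm{Del}(\pi)=\frac1N\sum_{k=1}^{N-1}\big[f_{\mathbf x}(S_k)-f_{\mathbf x}(S_k^c)\big].\tag{1}$$

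This is at most $1$. It changes sign when $\pi$ is reversed, so a uniformly random ranking scores $0$ on average. The *joint objective* of Li et al. (2026) is to maximize $\frac12(f_{\mathbf x}(S)-f_{\mathbf x}(S^c))$ over $S$.

For a set function $U$, let $d_\infty(\pi,\pi';U)$ and $d_1(\pi,\pi';U)$ be the maximum and the average of $|U(S_I(\pi))-U(S_I(\pi'))|$ over $I\in\mathcal I$.

### 2.2 Forests with Feature Subsampling

A *state* $u$ records what the training algorithm knows at a node, such as its data and its depth. A leaf state carries a value $\varrho(u)$, and all states at depth $D$ are leaves.

Using fresh randomness, the procedure $\mathrm{Split}(u)$ returns either a leaf state or a split $(l,w,u^+,u^-)$. Here $l$ is the feature, $u^+$ is the child that $\mathbf x$ follows, $w$ is its weight, and $u^-$ is the other child. On a leaf, $\mathrm{Split}$ returns that leaf. We call the procedure **$m$-diffuse** if

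$$\Pr[\mathrm{Split}(u)\text{ splits on }i]\le m/N\quad\text{for every state $u$ and feature $i$}.$$

Drawing $m$ of the $N$ features uniformly and choosing among them is $m$-diffuse, whatever the data and the criterion.

Tree $j$ is grown recursively from a root state $u^{(j)}$. This state may depend on a bootstrap sample and on the earlier trees. The model thus also covers unpruned boosting with per-node subsampling, once the leaf values are rescaled.

For $\mathbf z\in[0,1]^N$, the *walk under $\mathbf z$* is a random sequence $u_0,\dots,u_D$. It starts at a uniformly chosen root state and calls $\mathrm{Split}$ at each step. At a split it follows $\mathbf x$ with probability $z_l$, using a fresh coin, and otherwise chooses a child by weight. Define

$$V_{\mathbf z}(u)=\text{expected leaf value of the walk from }u,\qquad V(\mathbf z)=\mathbb E\,V_{\mathbf z}(u_0),\qquad F(S)=V(\mathbf 1_S).$$

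Thus $F$ is the expected value function of a forest regrown from the same roots.

**Lemma 1.** *Let $p_i(S)$ be the probability that the walk under $\mathbf 1_S$ meets a split on $i$.*

*(a) We have $p_i(S)\le mD/N$ and $\sum_ip_i(S)\le D$. If $\mathbf z$ agrees with $\mathbf 1_S$ outside a set $Z$, then $|V(\mathbf z)-F(S)|\le\sum_{i\in Z}p_i(S)$.*

*(b) If $Z$ contains each $i$ independently with probability $z_i$, then $|\mathbb E F(Z)-V(\mathbf z)|\le mD^2/N$.*

*(c) With probability at least $1-2e^{-N}$ over training, $\max_S|f_{\mathbf x}(S)-F(S)|\le\sqrt{N/T}$.*

All proofs are in Appendix A. Running times count arithmetic operations and calls to $\mathrm{Split}$.

## 3 Can the Features of a Single Tree Be Ranked Reliably?

The impossibility result of Li et al. (2026, Proposition 1) assumes linearity and ranges over arbitrary set functions. In fact continuity already causes failure, and it does so on trees.

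**Proposition 1.** *For every $\varepsilon>0$, there is a weighted tree with the following property. Suppose features are ranked by scores that are continuous in the leaf values, with ties broken by a fixed rule. Then for some leaf values, this ranking has $\mathrm{Ins}-\mathrm{Del}\le0$, while the optimum is at least $1-\varepsilon$.*

This covers all probabilistic values. It also covers TreeGrad-Ranker with either optimizer, for any fixed learning rate and number of iterations. Fokkema et al. (2023) found a related conflict between continuity and recourse. Discontinuous methods face a computational obstacle.

**Proposition 2.** *For every $\varepsilon>0$, it is NP-hard to distinguish trees with $\max_\pi(\mathrm{Ins}-\mathrm{Del})\ge1-\varepsilon$ from trees with $\max_\pi(\mathrm{Ins}-\mathrm{Del})\le\varepsilon$, even if all weights are $1/2$.*

We adapt a construction of Kozachinskiy (2023), who obtains this gap for $\max_Sf_{\mathbf x}(S)$ under quasi-polynomial reductions. A linear code, used as in Chor et al. (1985), makes the reduction polynomial.

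## 4 Regrow-Ranker

**Theorem 1.** *Let $\mathrm{Split}$ be $m$-diffuse with depth $D$, let $0<\varepsilon\le1/2$, and put $\delta=\varepsilon/22$. For either choice of $q$ below, Algorithm 1 runs in time $\mathrm{poly}(N,D,1/\varepsilon)$, and for every ranking $\pi^*$ its output $\pi$ satisfies the following.*

*(i) If $q=\lceil mD/\delta\rceil$, then*
$$\Pr[d_\infty(\pi,\pi^*;F)\le\varepsilon]\ge\exp\big(-O(\varepsilon^{-2}mD^2\log^2(mD/\varepsilon))\big).$$

*(ii) If $q=\lceil 2^D/\delta\rceil$, then*
$$\Pr[d_1(\pi,\pi^*;F)\le\varepsilon]\ge\exp\big(-O(\varepsilon^{-2}mD^2\log^2(2^D/\varepsilon))\big).$$

The algorithm knows neither $\pi^*$ nor the metric. Repeating it gives a guarantee for the trained forest itself.

**Corollary 1.** *Let $\varepsilon'=\varepsilon+2\sqrt{N/T}$. In time*
$$\exp\big(O(\varepsilon^{-2}mD^2\log^2(mD/\varepsilon))\big)\cdot\mathrm{poly}(N),$$
*one can compute a list of rankings such that, with probability at least $1-3e^{-N}$, every ranking is within $d_\infty(\cdot,\cdot\,;f_{\mathbf x})$-distance $\varepsilon'$ of a listed one.*

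*Evaluating the list on the forest therefore optimizes each of the following to within $2\varepsilon'$: $\mathrm{Ins}$, $\mathrm{Del}$, $\mathrm{Ins}-\mathrm{Del}$, the joint objective, and $\max_{|S|=k}f_{\mathbf x}(S)$ for every $k$. It also approximates the Pareto frontier of $(\mathrm{Ins},\mathrm{Del})$.*

*For fixed $D$ and $\varepsilon$, a list computed in time $2^{O(m)}\mathrm{poly}(N)$ suffices for the three area metrics and their frontier.*

**Gradients at a regrown node.** For a split $(l,w,u^+,u^-)$, put

$$d=(1-w)\big(V_{\mathbf z}(u^+)-V_{\mathbf z}(u^-)\big),\qquad W=V_{\mathbf z}(u^+)-(1-z_l)d.$$

Here $W$ is the expected leaf value once the split is known, and $d$ is the gain from following $\mathbf x$ at it. Averaging over $\mathrm{Split}(u)$, define

$$g_i(u)=\mathbb E\big[\mathbb 1[l=i]\,(1-\delta W)\,d\big].$$

A call that returns a leaf contributes zero. For a path $u_0,\dots,u_D$, let $\mathbf g=\sum_{t<D}\mathbf g(u_t)$, so that $|g_i|\le mD/N$. Without the factor $1-\delta W$, and for a path drawn under $\mathbf z$, this would be an unbiased estimate of $\nabla V(\mathbf z)$. The factor pays for the second-order term in Lemma 2.

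We estimate $\mathbf g$ by rollouts, as in the vine method of Schulman et al. (2015). At each $u_t$ with $t<D$, call $\mathrm{Split}$ independently $M=\lceil NmD/\delta^2\rceil$ times. For each split obtained, run three independent walks under $\mathbf z$: from $u^+$, from $u^-$, and from the split itself. If their leaf values are $Y^+,Y^-,Y$, add
$$(1-\delta Y)(1-w)(Y^+-Y^-)/M$$
to coordinate $l$. Clipping every coordinate to $[-mD/N,mD/N]$ gives $\hat{\mathbf g}$.

---

**Algorithm 1: Regrow-Ranker**

**Input:** $\mathrm{Split}$, the root states, $\delta\le1/22$, and an integer $q\ge D/\delta$.

1. If $N<20\,mD^2\ln q/\delta^2$, return a uniformly random ranking.
2. Set $\eta=\delta N/(2mD)$, $K=\lceil4mD\ln q/\delta^2\rceil$, and $P_{ik}=1/N$ for all features $i$ and positions $k$. Draw a number of rounds uniformly from $\{0,\dots,K-1\}$. In each round:
   - **Guess.** Draw $I\in\mathcal I$ uniformly and set $\mathbf z=P\mathbf 1_I$. With probability $1/2$, replace all leaf values $\varrho$ by $1-\varrho$ for this round. Grow a path from a random root, choosing children by fair coins.
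   - **Step.** Compute $\hat{\mathbf g}$ on this path and set $P_{ik}\gets P_{ik}\big(1+\eta\hat g_i(\mathbb 1[k\in I]-z_i)\big)$.
   - **Balance.** While the column sums $c_k$ satisfy $\sum_k|c_k-1|>1$, put $y_k=\mathrm{sign}(1-c_k)$ and set $P_{ik}\gets P_{ik}\big(1+(y_k-(P\mathbf y)_i)/(8N)\big)$.
3. **Round.** Independently for each $i$, draw $\tau_i$ from row $i$ of $P$, and mark $i$ as a *filler* with probability $\delta/D$. Take empty slots $1,2,3,\dots$. In increasing order of $\tau_i$, put each non-filler into the first free slot that is at least $\tau_i$. Put the fillers into the earliest free slots. Return the features in slot order.

---

Both updates keep $P$ positive and keep its row sums equal to $1$.

**Why fair coins suffice.** Suppose the path were drawn under an unknown target $\mathbf s$. Then the step would move toward $\mathbf s$ in relative entropy whenever $\mathbf s$ is noticeably better than $\mathbf z$. No concavity of $V$ is needed.

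**Lemma 2.** *Let $\mathbf s,\mathbf z\in[0,1]^N$. Draw the path by the walk under $\mathbf s$, and compute $\hat{\mathbf g}$ at $\mathbf z$. Then*

$$\mathbb E\sum_i\Big[s_i\ln\big(1+\eta\hat g_i(1-z_i)\big)+(1-s_i)\ln\big(1-\eta\hat g_iz_i\big)\Big]\ge\eta\big(V(\mathbf s)-V(\mathbf z)-3\delta\big).$$

Subsampling spreads the gradient over many coordinates, which allows a step size proportional to $N$. The initial relative entropy is also proportional to $N$, so the number of rounds does not depend on $N$. In each round, the target enters the path only through $D$ binary choices, and fair coins guess them at a cost of $2^{-D}$.

**Lemma 3.** *Step 2 makes at most $16KN^2$ balancing updates. Let $Q$ be doubly stochastic with entries at most $q/N$. With probability at least $(2K)^{-1}(q2^{D+1})^{-K}$, Step 2 ends with*
$$|V(P\mathbf 1_I)-V(Q\mathbf 1_I)|\le4\delta$$
*for all but a $1/q$ fraction of $I\in\mathcal I$.*

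These two lemmas combine the performance-difference argument of Kakade and Langford (2002) with the second-order update of Cesa-Bianchi et al. (2007). Correcting one violated test at a time follows Trevisan et al. (2009), and the matrix potential follows Helmbold and Warmuth (2009).

**From a matrix to a ranking.** Simply sorting by $\tau_i$ would shift positions by about $\sqrt N$. This can move a curve by $mD/\sqrt N$, which is too much when $m=\sqrt N$. Fillers absorb the shifts, and a walk rarely meets one.

**Lemma 4.** *For every $P$ that reaches Step 3, with probability at least $1/2$ the output satisfies*
$$|F(S_I(\pi))-V(P\mathbf 1_I)|\le6\delta$$
*for all but a $1/q$ fraction of $I\in\mathcal I$.*

## 5 A $2^{\Omega(mD^2)}$ Lower Bound for CART Forests

In a *CART forest*, every tree uses the whole training set. A node of depth below $D$ draws $m$ distinct features in uniformly random order. Among those that are not constant on its data, it splits on the one with the largest variance reduction, even if that is zero. Ties go to the earliest. If all are constant, the node is a leaf. Leaves predict their mean label.

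We reduce from *Gap Max-Cut*. Given a graph with $e$ edges and maximum degree $\Delta_0$, and a number $c\ge e/2$, the task is to decide whether the maximum cut is at least $c$ or at most $(1-\gamma)c$. For suitable constants $\Delta_0\ge2$ and $\gamma>0$, this is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

The randomized Gap-ETH says that constant-gap 3-SAT with $n$ variables and $O(n)$ clauses has no randomized $2^{o(n)}$-time algorithm (Dinur, 2016; Manurangsi and Raghavendra, 2017). By the standard linear-size reductions, it rules out time $2^{o(e)}$ for Gap Max-Cut.

**Theorem 2.** *There are constants $C$ and $\varepsilon_0>0$ with the following property. Take a Gap Max-Cut instance with $e$ edges, and integers $m,r\ge1$ and $D\ge3$ with $mD^2\ge e$. In time $N^{O(D)}$, one can build an instance $\mathbf x$ and a training set with $N=CrmD^2$ binary features and labels in $[0,1]$.*

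*For a CART forest with $T\ge N/\varepsilon_0^2$ trees trained on this set, the following holds with probability at least $1-2e^{-N}$. The optimum of any one of $\mathrm{Ins}$, $\mathrm{Del}$, $\mathrm{Ins}-\mathrm{Del}$ and the joint objective, known to within $\varepsilon_0$, decides the instance.*

**Consequences under the randomized Gap-ETH.** Take $mD^2=\Theta(e)$.

- With $r=1$, the input has size $2^{o(mD^2)}$. Hence no algorithm achieves error $\varepsilon_0$ in time $2^{o(mD^2)}$ times a polynomial in the input size. This holds even for $D=3$, and even for $m=1$.
- With $D=3$ and $r=m/(9C)$, we have $m=\sqrt N$, so time $2^{o(\sqrt N)}$ is impossible.
- With $D=3$ and any efficiently computable $r=2^{o(m)}$, polynomial time is impossible. These families have $m=\omega(\log N)$, complementing the case $m=O(\log N)$ of Corollary 1.

**Why depth three.** For $D\le2$, the function $f_{\mathbf x}$ has degree at most two. Checking monomials gives
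$$f_{\mathbf x}(S)-f_{\mathbf x}(S^c)=\sum_{i\in S}\phi_i-\sum_{i\notin S}\phi_i,$$
where $\phi$ is the Shapley value. By (1), the Shapley ranking then maximizes $\mathrm{Ins}-\mathrm{Del}$ exactly. The same cancellation underlies paired sampling (Mayer and Wüthrich, 2025).

**Why regrow.** In noisy 3-XOR, a sample is a random triple $(i,j,k)$ of distinct indices together with the sign $\sigma_i\sigma_j\sigma_k$, flipped with probability $1/10$. The vector $\sigma\in\{\pm1\}^N$ is uniform and hidden. It is widely conjectured that no polynomial-time algorithm distinguishes $N^{1.4}$ such samples from samples with uniform signs (cf. Feige, 2002; Alekhnovich, 2003).

**Proposition 3.** *Under this conjecture, no polynomial-time algorithm that sees only the trained trees maximizes $\mathrm{Ins}-\mathrm{Del}$ to within $1/200$, with probability $2/3$, for every $1$-diffuse procedure with $D=3$ and $T=\lceil N^{1.4}\rceil$.*

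With access to $\mathrm{Split}$, Corollary 1 solves the same task in polynomial time.

## 6 Conclusion

Near-optimal ranking is intractable for a single tree. For a large random forest, its cost is governed by $mD^2$ rather than by the number of features, and this exponent is tight up to logarithms.

These are complexity results, and we report no experiments. The algorithm improves on exhaustive search only when $N$ is well above $mD^2/\varepsilon^2$, and the guarantee for the trained forest needs about $N/\varepsilon^2$ trees. The lower bound uses an instance $\mathbf x$ far from the training data. Whether typical instances are easier remains open.

## Appendix A Missing Proofs

### A.1 Single Trees

A *padding* feature is one that does not affect $f_{\mathbf x}$. It can be made to occur in the tree by replacing a leaf with a subtree of constant value.

**Proof of Proposition 1.** Choose $n$ with $2^{n-1}>N:=\lceil n/\varepsilon\rceil$. Take the complete tree whose level $i\le n$ splits on feature $i$, and give weight at most $\varepsilon/n$ to each child that $\mathbf x$ follows. The other features are padding.

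Index a leaf by the set $A\subseteq[n]$ of levels at which its path follows $\mathbf x$. Give it the value $(1+v(A))/2$, where $v([n]\setminus A)=-v(A)$ and $\|v\|_\infty=1$. Then $f_{\mathbf x}(S)$ is within $\varepsilon$ of the value of leaf $S\cap[n]$.

These vectors $v$ form a sphere of dimension $2^{n-1}-1\ge N$. By the Borsuk–Ulam theorem, some $v$ and $-v$ receive the same scores, and hence the same ranking. Negating $v$ negates (1), so this ranking scores at most $0$ on one of the two.

For that one, choose a leaf $A$ of value $1$. Rank $A$ first, then the padding, then the rest. At least $N-n$ terms of (1) are at least $1-2\varepsilon$, and the others are at least $-1$. The optimum is thus at least $1-4\varepsilon$. Rescale $\varepsilon$. ∎

**Proof of Proposition 2.** By the PCP theorem (Arora et al., 1998), the following is NP-hard for a constant $k=k(\varepsilon)$. Given $2^a$ predicates, each on $k$ Boolean variables, decide whether all can be satisfied or at most an $\varepsilon$ fraction can.

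Let $\ell=8a+\lceil128\ln(1/\varepsilon)\rceil$. The Gilbert–Varshamov construction gives, in time $2^{O(\ell)}$, a matrix $G\in\mathbb F_2^{a\times\ell}$ whose nontrivial row combinations all have weight above $\ell/4$.

All weights in the tree are $1/2$. It first splits on $\ell$ *selector* features. Let $y\in\mathbb F_2^\ell$ record where the path departs from $\mathbf x$. If $|y|<7\ell/16$, the tree outputs $0$. Otherwise it evaluates predicate $Gy$. Each variable is represented by $\lceil\log_2(k/\varepsilon)\rceil$ features, and is read as true if the path follows $\mathbf x$ on all of them. Add padding until it makes up a $1-\varepsilon$ fraction of the features. The tree has polynomial size.

Consider a no-instance and any $S$.

- If $S$ contains more than $\ell/4$ selectors, Hoeffding's inequality gives $\Pr[|y|\ge7\ell/16]\le e^{-\ell/128}\le\varepsilon$.
- Otherwise, every nontrivial row combination involves a selector outside $S$, so $Gy$ is uniform. The values read are distributed as a random assignment independent of $y$.

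In both cases $f_{\mathbf x}(S)\le\varepsilon$, so $\mathrm{Ins}-\mathrm{Del}\le\varepsilon$.

For a yes-instance, rank the features of true variables, then the padding, then the features of false variables, then the selectors. Prefixes ending in the padding have value at least $1-2\varepsilon$. Suffixes containing all selectors have value $0$. Hence $\mathrm{Ins}-\mathrm{Del}\ge1-4\varepsilon$. Rescale $\varepsilon$. ∎

### A.2 The Algorithm

**Proof of Lemma 1.** (a) A walk meets at most $D$ splits, and given the past, each is on $i$ with probability at most $m/N$. The walks under $\mathbf z$ and $\mathbf 1_S$ can be coupled to agree until they meet a feature in $Z$.

(b) Reveal whether $i\in Z$ when $i$ is first met. The walk under $\mathbf 1_Z$ then agrees with the walk under $\mathbf z$ until a feature repeats. This has probability at most $\sum_{t<D}tm/N\le mD^2/N$.

(c) Fix $S$. The quantity $T(f_{\mathbf x}(S)-F(S))$ is a sum of $T$ martingale differences, each conditionally confined to an interval of length $1$. By the Azuma–Hoeffding inequality, the bound fails for $S$ with probability at most $2e^{-2N}$. Take a union bound over all $S$. ∎

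**Proof of Lemma 2.** Given the path, the unclipped estimate of $g_i$ is unbiased with variance at most $mD/(NM)\le\delta^2/N^2$. Clipping only reduces its error, so $\mathbb E\|\hat{\mathbf g}-\mathbf g\|_1\le\delta$. Both $\eta|g_i|$ and $\eta|\hat g_i|$ are at most $1/2$, and $\ln(1+a)$ is $2$-Lipschitz for $|a|\le1/2$. Replacing $\hat{\mathbf g}$ by $\mathbf g$ therefore costs at most $2\eta\delta$.

Put $v_i=s_i(1-z_i)^2+(1-s_i)z_i^2$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the expression with $\mathbf g$ is at least

$$\eta\,\mathbb E\langle\mathbf g,\mathbf s-\mathbf z\rangle-\eta^2\,\mathbb E\sum_iv_ig_i^2.\tag{2}$$

Let $W_t$ be the value of $W$ for the split that the path draws at $u_t$. If a leaf is returned, let $W_t$ be its value. In either case, $\mathbb E[W_t\mid u_t]=V_{\mathbf z}(u_t)$. Put $X_t=V_{\mathbf z}(u_{t+1})-W_t$.

At a split, let $b\sim\mathrm{Bernoulli}(s_l)$ be the coin that decides whether to follow $\mathbf x$. Given the split and $b$, the mean of $X_t$ is $(b-z_l)d$. Hence

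$$\mathbb E[(1-\delta W_t)X_t\mid u_t]=\langle\mathbf g(u_t),\mathbf s-\mathbf z\rangle,$$

$$\mathbb E[X_t^2\mid u_t]\ge\sum_iv_i\,\mathbb E\big[\mathbb 1[l=i]\,d^2\mid u_t\big]\ge\frac Nm\sum_iv_i\,g_i(u_t)^2.$$

The last step uses Cauchy–Schwarz and diffuseness. Also $g_i^2\le D\sum_tg_i(u_t)^2$ and $\eta mD/N=\delta/2$. With $\psi(a)=a-\delta a^2/2$, expression (2) is therefore at least

$$\eta\sum_{t<D}\mathbb E\Big[(1-\delta W_t)X_t-\frac\delta2X_t^2\Big]=\eta\sum_{t<D}\mathbb E\big[\psi(V_{\mathbf z}(u_{t+1}))-\psi(W_t)\big].$$

By concavity, $\mathbb E\psi(W_t)\le\mathbb E\psi(V_{\mathbf z}(u_t))$. After this replacement the sum telescopes to

$$\mathbb E\psi(\varrho(u_D))-\mathbb E\psi(V_{\mathbf z}(u_0))\ge V(\mathbf s)-\delta/2-V(\mathbf z).$$

The total loss is $\frac52\eta\delta\le3\eta\delta$. ∎

**Proof of Lemma 3.** For any doubly stochastic $Q$, let
$$\Psi(P)=\sum_{i,k}Q_{ik}\ln(Q_{ik}/P_{ik})\ge0.$$
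We have $\sum_{i,k}Q_{ik}(y_k-(P\mathbf y)_i)=\sum_k|1-c_k|$. Using $\ln(1+a)\ge a-a^2$, a balancing update decreases $\Psi$ by at least

$$\frac1{8N}\sum_k|1-c_k|-\frac{4N}{64N^2}\ge\frac1{16N}.$$

For the uniform matrix $Q$, the potential starts at $0$, and each gradient step raises it by at most $N\ln2$. This bounds the number of balancing updates.

Now let $Q$ be as in the statement, so that initially $\Psi\le N\ln q$. Call $I$ *bad* if $|V(P\mathbf 1_I)-V(Q\mathbf 1_I)|>4\delta$. Call $P$ *good* if at most a $1/q$ fraction of the intervals are bad. Imagine running all $K$ rounds, and let $t^*$ be the number of rounds completed when $P$ is first good, with $t^*=\infty$ if it never is.

Consider a *guided* run, which changes only the guesses, and only until $P$ is first good. It draws $I$ uniformly among the bad intervals. It flips the leaf values exactly when $V(Q\mathbf 1_I)<V(P\mathbf 1_I)$. It draws the path by the walk under $\mathbf s=Q\mathbf 1_I$.

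The decrease of $\Psi$ in a gradient step is exactly the sum in Lemma 2, and balancing only decreases $\Psi$ further. So each guided round decreases $\Psi$ by at least $\eta\delta$ in conditional expectation. It follows that

$$\mathbb E\min(t^*,K)\le\frac{N\ln q}{\eta\delta}\le\frac K2.$$

Thus the guided run has $t^*<K$ with probability at least $1/2$.

In one round, the likelihood ratio of the guided run to the actual run is at most $q$ for the interval, $2$ for the flip, and $2^D$ for the children. All other random choices have the same conditional law. Hence the actual run has $t^*<K$ with probability at least $\frac12(q2^{D+1})^{-K}$. The number of rounds is drawn independently, and equals $t^*$ with probability $1/K$. ∎

**Proof of Lemma 4.** Fix $I$. Let $R$ be the set of fillers, $Z=\{i:\tau_i\in I\}$, and $\xi=\delta/D\ge1/q$. Because Step 1 did not return,
$$\exp\big(-\delta^2N/(2mD^2)\big)\le q^{-10}.$$

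*Concentration.* We use the following inequality (Boucheron et al., 2013, Theorem 6.7, applied to $\pm F$). If $\sum_i(F(S)-F(S\triangle\{i\}))^2\le v$ for all $S$, and $Z$ has independent coordinates, then
$$\Pr[|F(Z)-\mathbb EF(Z)|>\delta]\le2e^{-\delta^2/(2v)}.$$
By Lemma 1(a), we may take $v=mD^2/N$. With Lemma 1(b), this gives $|F(Z)-V(P\mathbf 1_I)|\le2\delta$ except with probability $2q^{-10}$.

*Fillers.* Given $Z$, the sum $\sum_{i\in R}p_i(Z)$ has mean at most $\delta$ and independent terms in $[0,mD/N]$. By the Chernoff bound, it exceeds $2\delta$ with probability at most $e^{-\delta N/(3mD)}\le q^{-10}$.

*Displaced features.* Let $B_k$ count the non-fillers with $\tau_i\le k$ that are placed after slot $k$. For an interval $J$, let $A(J)$ count the non-fillers with $\tau_i\in J$.

Suppose $B_k>0$, and let $J$ be the maximal run of slots ending at $k$ that are occupied by non-fillers. Its occupants and the $B_k$ delayed features all have $\tau_i\in J$. Hence $B_k\le A(J)-|J|$.

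For a fixed $J$ of length $j$, the count $A(J)$ is a sum of independent indicators. By balancing, its mean is at most $(1-\xi)(j+1)$. Since $(e^{\xi/2}-1)(1-\xi)\le\frac\xi2(1-\frac\xi2)$,

$$\mathbb E\exp\Big(\frac\xi2(A(J)-j)\Big)\le\exp\Big(\frac\xi2-\frac{\xi^2j}4\Big).$$

Markov's inequality and a sum over $j$ give

$$\Pr\Big[B_k>\frac{\delta N}{mD}\Big]\le\frac8{\xi^2}\,q^{-10}\le8q^{-8}.$$

All fillers land in the first $N$ slots, and exactly $B_N$ of those slots stay empty. So the top $k$ features are those in the first $k$ slots together with at most $B_N$ others. If $I$ is $\{1,\dots,k\}$ or its complement, then $S_I(\pi)$ and $Z$ differ only on $R$ and on at most $B_k+B_N$ further features. Outside the failure events above, Lemma 1(a) gives $|F(S_I(\pi))-F(Z)|\le4\delta$.

The bound $6\delta$ thus fails for $I$ with probability at most $3q^{-10}+16q^{-8}\le1/(2q)$. Apply Markov's inequality to the fraction of failing intervals. ∎

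**Proof of Theorem 1.** The running time follows from Lemma 3.

Let $h=\lceil N/q\rceil$. Cut the positions into at most $q$ consecutive blocks with sizes in $[h,2h-1]$. Either all blocks are singletons, or all have size at most $4N/q$. Let row $i$ of $Q$ be uniform on the block in which $\pi^*$ places $i$. Then $Q$ is doubly stochastic with entries at most $q/N$.

Let $\mathbf s_I$ be either $Q\mathbf 1_I$, or $\mathbf 1_{S_I(\pi)}$ for a ranking $\pi$ that puts every feature in the same block as $\pi^*$ does. For singleton blocks, $\mathbf s_I=\mathbf 1_{S_I(\pi^*)}$. Otherwise the two vectors differ only on the features of the block that contains the inner endpoint of $I$. This gives

$$\max_I|V(\mathbf s_I)-F(S_I(\pi^*))|\le\frac{4mD}q,\qquad\operatorname*{avg}_I|V(\mathbf s_I)-F(S_I(\pi^*))|\le\frac{4\cdot2^D}q.\tag{3}$$

The first bound is Lemma 1(a). For the second, grow the whole tree before walking. It has fewer than $2^D$ splits, so it uses a feature of the relevant block for at most a $4\cdot2^D/q$ fraction of the intervals.

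If Step 1 returns, its output has the same blocks as $\pi^*$ with probability at least
$$q^{-N}\ge\exp(-20\,mD^2\ln^2q/\delta^2),$$
and (3) finishes the proof.

Otherwise, apply Lemmas 3 and 4. With probability at least
$$(4K)^{-1}(q2^{D+1})^{-K}=\exp\big(-O(\delta^{-2}mD^2\log^2q)\big),$$
we have $|F(S_I(\pi))-V(Q\mathbf 1_I)|\le10\delta$ for all but at most $4N/q$ exceptional intervals.

In case (i), the curves of $\pi$ and $\pi^*$ differ by at most $14\delta$ on non-exceptional intervals. Every prefix or suffix is within $4N/q$ positions of a non-exceptional one, and each curve changes by at most $mD/N$ per position. Hence $d_\infty\le14\delta+8\delta=\varepsilon$.

In case (ii), $d_1\le10\delta+4\delta+2/q\le\varepsilon$. ∎

**Proof of Corollary 1.** Let $p$ be the probability bound in Theorem 1(i), and run the algorithm $\lceil(N\ln N+N)/p\rceil$ times. The probability that some ranking is missed is at most $N!\,e^{-N\ln N-N}\le e^{-N}$. By Lemma 1(c), passing from $F$ to $f_{\mathbf x}$ adds at most $2\sqrt{N/T}$ to each distance.

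Each area metric changes by at most $2d_1\le2d_\infty$. Every nonempty proper subset is a prefix of some ranking, with its complement as a suffix, and the two trivial subsets can be checked directly. This gives the claims about subsets. For the last claim, use Theorem 1(ii) instead. ∎

### A.3 The Lower Bounds

**Proof of Theorem 2.** We use a birthday effect, as in Manurangsi and Raghavendra (2017). Along one path, CART sees about $mD^2$ pairs consisting of a used feature and a later candidate. We build data on which it exploits a pair that encodes an edge.

*Step 1: the features.* Fix $\theta\le\gamma/28$ with $1/\theta$ an integer. Let $C$ be a large multiple of $1/\theta$, and put $n=CmD^2$. By deleting isolated vertices and taking disjoint copies of the graph, we may assume $\theta n/2\le e\le\theta n$.

Introduce a variable for each vertex and each edge, and let

$$H(\sigma)=\sum_{\text{edges }uv}\sigma_{uv}(\sigma_u-\sigma_v).$$

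Over variables in $[-1,1]$, we have $\max H=-\min H=H^*$, where $H^*$ is twice the maximum cut. Both extremes are attained at sign vectors.

Divide the $N=nr$ features into $n$ blocks of size $r$. Each variable receives a positive and a negative block, which uses at most $6\theta n$ blocks. Another $\theta n$ blocks form the set $\Gamma$ of *gates*. The rest are padding.

Features $i$ and $j$ are *linked* if their variables share a monomial of $H$. The sign $a_{ij}$ of the link is the product of the signs of the monomial and of the two blocks. For each variable, let its coordinate of $\sigma(S)$ be the fraction of its positive block that lies in $S$, minus the fraction of its negative block that does. Then

$$\sum_{\text{links }\{i,j\}\subseteq S}a_{ij}=r^2H(\sigma(S)),\qquad H(\sigma(S^c))=H(\sigma(S)).$$

Let $\mathcal N(i)$ consist of $i$ and the features linked to it. With $\Delta=2\Delta_0+1$, we have $|\mathcal N(i)|\le\Delta r$, and at most $\Delta^2r$ features are within two links of $i$.

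Define $\Phi(A)=0$ unless $A$ contains exactly one link $\{i,j\}$. In that case, let $\Phi(A)=a_{ij}$ if $A$ contains a gate, and $\Phi(A)=a_{ij}/2$ otherwise.

*Step 2: the data.* Let $\mathbf x=\mathbf 1_{[N]}$, $\zeta=C^{-2}\le1/200$ and $\Lambda=2N/\zeta$. For each $A$ with $|A|\le D$, include the point $\mathbf 1_A$ with multiplicity $\mu(A)=\Lambda^{D-|A|}$. The strict supersets of $A$ have total multiplicity at most $\zeta\mu(A)$.

Define the labels $y(A)$, from large sets to small ones, by

$$\sum_{B\supseteq A}\mu(B)\big(y(B)-\Phi(A)\big)=0.\tag{4}$$

By induction, $|y(A)-\Phi(A)|\le3\zeta$ and $|y(A)|\le2$. The data set has size $N^{O(D)}$. At the end we replace $y$ by $(y+2)/4$, which does not affect the splits.

A node is described by the set $R$ of used features and the subset $A\subseteq R$ of those set to $1$. It holds the points $\mathbf 1_B$ with $B\cap R=A$, so its mean label is within $6\zeta$ of $\Phi(A)$.

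At depth below $D$, every $j\notin R$ gives a valid split whose $1$-child has weight $w\in[1/(2\Lambda),2/\Lambda]$. Its variance reduction, or *gain*, is $w(1-w)$ times the squared difference of the children's means. We need three facts.

- **(A)** If $R\cup\{j\}$ contains no link, the gain of $j$ is zero. Indeed, by (4), $\sum_{B\supseteq A'}\mu(B)y(B)=0$ for all $A'\subseteq R\cup\{j\}$. By inclusion–exclusion, both children have mean zero.
- **(B)** A candidate with $\Phi(A\cup\{j\})\ne\Phi(A)$ beats every candidate with equality. The former has gain at least $(1/2-12\zeta)^2/(4\Lambda)$, and the latter at most $2(12\zeta)^2/\Lambda$.
- **(C)** All unused gates have equal gain, by symmetry.

*Step 3: the value function.* Fix $S$. The walk under $\mathbf 1_S$ takes the $1$-child at some feature outside $S$ with probability at most $2D/\Lambda\le\zeta$. Consider the walk that never does so. Let $\mathcal C_1,\dots,\mathcal C_D$ be its independent candidate lists, $l_t$ its chosen features, and $R$ its final set of used features. Then

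$$|F(S)-\mathbb E\,\Phi(R\cap S)|\le10\zeta.$$

Let $l'_t$ be the first element of $\mathcal C_t$. If the walk stops early, set $l_t=l'_t$ for the remaining steps, without adding these features to $R$.

For $s<t$, let $G_{st}$ be the event that one of the following holds:

- $l'_{t'}\in S\cap\Gamma$ for some $t'<t$ with $t'\ne s$;
- for some $t'>t$, the list $\mathcal C_{t'}$ contains a gate, and its first gate lies in $S$.

Define

$$X=\sum_{s<t}\ \sum_{\substack{(i,j)\in S^2\\ \text{linked}}}a_{ij}\,\mathbb 1[l'_s=i,\ j\in\mathcal C_t]\,\frac{1+\mathbb 1[G_{st}]}2.$$

Let $\alpha(S)$ be the average of $\Pr[G_{st}]$ over $s<t$, and put $\beta=m\binom D2/n^2$. Since $G_{st}$ is independent of $\mathcal C_s$ and $\mathcal C_t$,

$$\mathbb EX=F_0(S):=\beta\,(1+\alpha(S))\,H(\sigma(S)).$$

An *incidence* is a triple $(s,t,j)$ with $s<t$ and $j\in\mathcal C_t\cap\mathcal N(l_s)$. Let $J$ count the incidences, and let $J'$ count them with $l'$ in place of $l$.

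*Claim: if $J\le1$ and $J'\le1$, then $\Phi(R\cap S)=X$.*

By (A), $l$ and $l'$ agree before the first step that has an incidence. So either neither has an incidence, and both sides vanish, or they share the same unique incidence $(s,t,j)$. Put $i=l_s$. The only link that $R$ can contain is $\{i,j\}$, and only the corresponding term of $X$ can be nonzero. If $j=i$ or $\{i,j\}\not\subseteq S$, both sides vanish.

Otherwise, (B) shows that $j$ is chosen at step $t$. All later candidates are unused and are not linked to any used feature. Such a candidate changes $\Phi$ exactly when it is a gate and no gate of $S$ has been used yet. By (B) and (C), CART picks the first gate in each list that has one, until it picks a gate of $S$. Hence $R\cap S$ contains a gate exactly when $G_{st}$ holds. This proves the claim.

Next we bound $\mathbb E\,J(J-1)$. Put $p=\Delta m/n$, so that $D^2p=\Delta/C$. Given the earlier lists, the expected size of $\mathcal C_t\cap\mathcal N(l_s)$ is at most $p$. Two given distinct features lie in the same list with probability at most $(m/N)^2$. Therefore pairs of incidences with different $(t,j)$ contribute at most $D^4p^2$.

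For a pair with the same $(t,j)$ and $s<s'$, the list $\mathcal C_{s'}$ must contain a feature within two links of $l_s$. This has probability at most $\Delta p$, so such pairs contribute at most $D^3\Delta p^2$. Thus $\mathbb E\,J(J-1)\le2\Delta^3/C^2$, and the same bound holds for $J'$.

Since $|X|\le J'$ and $|\Phi|\le1$, the claim gives
$$|X-\Phi(R\cap S)|\le J(J-1)+2J'(J'-1).$$
We conclude that

$$\max_S|F(S)-F_0(S)|\le7\Delta^3/C^2.\tag{5}$$

*Step 4: the gap.* The function $\alpha$ is monotone, depends only on $S\cap\Gamma$, and vanishes when this set is empty. Since $D\ge3$, there is always a step other than $s$ and $t$. Hence $\alpha^*:=\alpha(\Gamma)\ge\theta$. This number is computable in polynomial time, by independence of the lists. We have

$$|F_0(S)|\le(1+\alpha^*)\beta H^*,\qquad|F_0(S)-F_0(S^c)|\le\alpha^*\beta H^*.$$

Let $S^*$ consist of $\Gamma$ and the blocks selected by a sign vector that maximizes $H$. Both bounds are attained, with positive sign, by $S^*$ together with any set of padding features. If we rank $S^*$ first and the padding next, at least $(1-7\theta)N$ proper prefixes attain them. For deletion, use a minimizer of $H$ and reverse the ranking.

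So for $F_0$, the maxima of $\mathrm{Ins}$, $-\mathrm{Del}$, $\mathrm{Ins}-\mathrm{Del}$ and twice the joint objective each lie in
$$\big[(1-14\theta)\,\kappa\beta H^*,\ \kappa\beta H^*\big].$$
Here $\kappa=1+\alpha^*$ for the first two, and $\kappa=\alpha^*$ for the last two.

Since $\binom D2\ge D^2/3$, we have $2c\beta\ge e\beta\ge\theta/(6C)$. Yes-instances and no-instances are therefore separated, around a computable threshold, by at least

$$(\gamma-14\theta)\,\kappa\cdot2c\beta\ge\frac{\gamma\theta^2}{12C}.$$

The error (5) is $O(C^{-2})$, so for a large constant $C$ half of this gap survives for $F$. Rescaling the labels divides it by $4$. By Lemma 1(c), $\max_S|f_{\mathbf x}(S)-F(S)|\le\varepsilon_0$ with the stated probability. Taking $\varepsilon_0$ to be a small constant fraction of the gap completes the proof. ∎

**Proof of Proposition 3.** Label the child that $\mathbf x$ follows by $+1$ and the other by $-1$, and let all weights be $1/2$. The root state holds $\sigma$ and two uniform signs $a_1,a_2$.

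The root splits on a uniform feature $i$. Its child $a_1$ splits on a uniform feature $j$, and that node's child $a_2$ splits on a uniform feature $k$. The two off-path children are leaves of value $1/2$. If $i,j,k$ are distinct, draw a noisy sign $b$ for this triple, and give the final child $a_3$ the value $(1+ba_1a_2a_3)/2$. Otherwise both final leaves have value $1/2$.

This procedure is $1$-diffuse. Its trees can be simulated from the samples without knowing $\sigma$.

The sign chosen by the walk at a split on $i$ has mean $\mathbb 1[i\in S]$. Hence

$$F(S)=\frac12+\frac1{10}\Big(\frac1N\sum_{i\in S}\sigma_i\Big)^3+O(1/N).$$

With high probability, ranking the positive coordinates of $\sigma$ first gives

$$\mathrm{Ins}-\mathrm{Del}=\frac15\int_0^1\min(t,1-t)^3\,dt\pm o(1)=\frac1{160}\pm o(1).$$

By Lemma 1(c), this also holds on the trained forest.

If the signs $b$ are uniform, then $F\equiv1/2$, and with high probability every ranking scores $o(1)$ on the trained forest. Running the supposed algorithm and testing whether its ranking scores above $1/1000$ would distinguish the two cases. ∎
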